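# Optimal Iterative Methods for Cost-sensitive Learning from Approximate Classifier Learners

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With two classes, example weighting turns a learner whose error is within a factor $\alpha$ of the best into one whose cost is within a factor $\alpha$ of the best. We determine what replaces this fact for $k\ge3$ classes, for both kinds of component learner used by Abe, Zadrozny and Langford. The optimal factor is
$$\frac{\alpha}{1-(k-2)(\alpha-1)}\qquad\text{or}\qquad\frac{\alpha}{1-k(k-2)(\alpha-1)},$$
for a binary learner on instance–label pairs and for a multi-class learner, respectively. When the denominator is not positive, no black-box method can guarantee to beat random guessing, even if a classifier of zero cost exists. For binary learners, their method GBSE, equipped with a new mixing rule, is minimax optimal after every number of rounds $T$ and converges geometrically. For multi-class learners, the optimal rate is $\Theta(T^{-1/2})$.

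**Keywords:** cost-sensitive learning, multi-class classification, approximation, agnostic boosting, lower bounds

## 1. INTRODUCTION

Reductions allow existing classifier learners to be used in applications where mistakes have unequal costs. Abe, Zadrozny and Langford [1] gave two such reductions that expand the data space. DSE calls a multi-class learner once, and GBSE repeatedly calls a binary learner on instance–label pairs. Actual learners, however, minimize error only approximately. We ask what an approximation factor for error is worth as an approximation factor for cost.

Earlier work relevant to this question is of three kinds. The first treats two classes. Costing [13] preserves approximation factors. Agnostic boosting [2, 9, 7] converts a learner with additive excess error $\beta$ into one with factor $1/(1-2\beta)$, and this factor is optimal [7, 9]. The second kind bounds multi-class cost by the error [3] or the regret [11, 4] of binary classifiers. The regret bounds measure the component learner against the Bayes classifier of the induced problem. The third kind is multi-class boosting. Raman and Tewari [12] obtain additive guarantees for agnostic classification. Bressan et al. [5] find the boosting thresholds for learners that are already cost-sensitive, on realizable data.

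These results do not answer our question for more than two classes. The difficulty is that an example may have several cheap labels. Expansion then creates a noisy classification problem out of a cost-sensitive problem with a perfect solution. An approximate learner may lose a fraction of this artificial noise, however small the optimal cost is.

In this paper we settle the question for black-box methods, allowing the learner both a multiplicative and an additive loss. We obtain (1) the exact factor for each kind of learner; (2) the exact guarantee after $T$ rounds for binary learners with a multiplicative loss; and (3) the optimal convergence rate for multi-class learners. At $k=2$, the factors become those of [13] and [7].

## 2. PRELIMINARIES

We first describe the component learners, and then the methods that may call them.

### 2.1 Cost-sensitive learning and approximate learners

Let $Y=\{1,\dots,k\}$ with $k\ge3$. A sample $S$ consists of $m$ examples $(x,C)$ from a distribution $D$ on $X\times[0,1]^k$, and $\hat{\mathrm E}$ denotes the average over $S$. For a stochastic hypothesis $H$, put
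$$C_H=\sum_y H(y|x)C_y,\qquad \hat c(H)=\hat{\mathrm E}\,C_H,\qquad c(H)=\mathrm E_D\,C_H.$$
Let $u$ be the empirical cost of guessing uniformly. We write $a^+=\max(a,0)$ and use $I$ for indicators.

A component learner receives a finite sample $Q$ with nonnegative weights, whose sum we denote by $|Q|$.

- A *functional* learner receives examples $(x,y,w)$ and returns $h:X\to Y$. Its error is $\mathrm{err}_Q(h)=\sum w\,I(h(x)\ne y)$.
- A *relational* learner receives binary examples $((x,y),l,w)$ and returns $h:X\times Y\to\{0,1\}$. Its error is $\mathrm{err}_Q(h)=\sum w\,I(h(x,y)\ne l)$.

We identify a function $h$ with the relation $I(h(x)=y)$.

**DEFINITION 1.** *Let $\alpha\ge1$ and $\beta\ge0$. A learner is $(\alpha,\beta)$-approximate for $h^*:X\to Y$ if, at every call, its output satisfies*
$$\mathrm{err}_Q(h)\le\alpha\,\mathrm{err}_Q(h^*)+\beta|Q|.\tag{1}$$

An approximate error minimizer for a class satisfies (1) for every member $h^*$, including the member of least cost. Nothing else is assumed. In particular, the learner may be improper and may behave differently in different rounds.

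Throughout, $\delta=\alpha-1$ and
$$\sigma=\begin{cases}1-(k-2)\delta-2(k-1)\beta&\text{for relational learners,}\\ 1-k(k-2)\delta-k(k-1)\beta&\text{for functional learners.}\end{cases}\tag{2}$$
We will show that the optimal factor is $\alpha/\sigma$ when $\sigma>0$, and is infinite otherwise. As usual in agnostic learning, the lower bounds allow the learner an arbitrarily small extra additive tolerance.

### 2.2 Reductions

A *$T$-round reduction* receives $S$ but not $h^*$. In each round it makes up to $e^{\sqrt m}$ parallel calls. These may contain any points, labels and weights computed from $S$, random bits and the hypotheses of earlier rounds. It finally outputs any stochastic hypothesis. Its computation is unrestricted.

In the lower bounds we also let a reduction send the relational learner examples $((x,B),l,w)$ for any nonempty proper subset $B\subset Y$. On these, $h^*$ predicts $I(h^*(x)\in B)$. This includes all binary output codes. Our algorithms use only singletons.

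## 3. THE METHODOLOGY

We begin with the reasons why DSE and GBSE do not preserve approximation. We then give two methods that do.

### 3.1 Data space expansion with an approximate learner

DSE gives label $y$ the weight $w_y=\max_{y'}C_{y'}-C_y$. With weights divided by $m$, the error of $h$ is $\hat c(h)+K$, where $K=\hat{\mathrm E}[\sum_yw_y-\max_yC_y]$. An $(\alpha,0)$-approximate learner therefore guarantees only
$$\hat c(h)\le\alpha\hat c(h^*)+\delta K.$$
When each cost vector is a standard unit vector, $K=k-2$.

GBSE maintains an ensemble $H$, initially uniform, and uses the signed weights $w_y=C_H-C_y$. It submits
$$Q(H)=\{((x,y),\,I(w_y\ge0),\,|w_y|/m):(x,C)\in S,\ y\in Y\}.$$
Separating positive and negative weights gives the following form of Lemma 1 of [1]:
$$\mathrm{err}_{Q(H)}(h)=\hat{\mathrm E}\sum_yw_y^+-G(h),\qquad G(h)=\hat{\mathrm E}\sum_yh(x,y)w_y.\tag{3}$$
GBSE then mixes $H$ with the uniform distribution on the labels accepted by $h$, leaving $H$ unchanged where none is accepted. The convergence theorem of [1] concerns a variant with different weights. GBSE itself can fail.

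**PROPOSITION 1.** *There is a class containing a classifier of zero cost for which GBSE, with an exact error minimizer and any step sizes, has cost $1/2$ in every round.*

**Proof**

Take $k=8$ and two instances $a,b$. On both, labels $1,\dots,4$ cost zero and the others cost one. The class contains $h^*\equiv1$ and two relations. The relation $g_a$ accepts $\{1,2,3,4\}$ at $a$ and $\{5\}$ at $b$, and $g_b$ does the reverse.

The ensemble's costs at the two instances initially satisfy $v_a+v_b=1$. Whenever they do,
$$G(h^*)=\tfrac12,\qquad G(g_a)=\tfrac32v_a,\qquad G(g_b)=\tfrac32v_b.$$
The learner thus returns $g_a$ or $g_b$. Choosing uniformly among the accepted labels costs zero at one instance and one at the other, so mixing preserves $v_a+v_b=1$. **Q.E.D.**

### 3.2 Stochastic ensembles with linear mixing

In (3), the learner is rewarded for a sum over the accepted labels, whereas GBSE gains their average. The rule in Figure 1 removes this mismatch.

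> 1. Set $H_0(y|x)=1/k$.
> 2. **For** $t=1,\dots,T$:
>    - (a) Call the relational learner on $Q(H_{t-1})$ to obtain $h_t$.
>    - (b) With $n_t(x)=\sum_yh_t(x,y)$, set
> $$H_t(y|x)=\frac{h_t(x,y)+(k-1-n_t(x))\,H_{t-1}(y|x)}{k-1}.$$
> 3. Return $H_T$.

**Figure 1: Method *GBSE-L (GBSE with Linear Mixing)***

The numbers $H_t(y|x)$ sum to one. They are clearly nonnegative when $n_t(x)<k$. When $n_t(x)=k$, they equal $(1-H_{t-1}(y|x))/(k-1)\ge0$.

For $\alpha<(k-1)/(k-2)$, define
$$\lambda=\frac{\alpha(k-2)}{k-1}<1,\qquad R=\frac{\alpha}{1-(k-2)\delta}.$$
These satisfy $(1-\lambda)R=\alpha/(k-1)$.

**THEOREM 1.** *If the relational learner is $(\alpha,\beta)$-approximate for $h^*$ and $\alpha<(k-1)/(k-2)$, then GBSE-L satisfies*
$$\hat c(H_T)\le\lambda^Tu+(1-\lambda^T)\,R\,\big(\hat c(h^*)+k\beta\big).$$

For $\beta=0$, the bound converges geometrically to $R$ times the cost of $h^*$. The method has no step size and does not need to know $\alpha$.

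**Proof**

Let $V=\hat c(H_{t-1})$. On each example, every $w_y$ is at most $C_{H_{t-1}}$, and the costliest label has $w_y\le0$. Hence $\hat{\mathrm E}\sum_yw_y^+\le(k-1)V$. Also $|Q(H_{t-1})|\le k$ and $G(h^*)=V-\hat c(h^*)$. Substituting (3) into (1) yields
$$G(h_t)\ge\alpha\big(V-\hat c(h^*)\big)-\delta(k-1)V-k\beta=(k-1)(1-\lambda)V-\alpha\hat c(h^*)-k\beta.$$
The mixing rule gives exactly $\hat c(H_t)=V-G(h_t)/(k-1)$. Therefore
$$\hat c(H_t)\le\lambda V+\frac{\alpha\hat c(h^*)+k\beta}{k-1}\le\lambda V+(1-\lambda)R\big(\hat c(h^*)+k\beta\big).$$
Induction on $t$ completes the proof. **Q.E.D.**

### 3.3 Iterated data space expansion

Our second method handles both kinds of learner and absorbs $\beta$ into the factor. It uses a small sample $\Gamma(x,y)$ that expresses the request "do not predict $y$ at $x$."

| Learner | Examples in $\Gamma(x,y)$ | Total weight $\omega$ | Offset $\kappa$ |
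|---|---|---|---|
| Functional | $(x,y',1)$ for each $y'\ne y$ | $k-1$ | $k-2$ |
| Relational | $((x,y),0,\frac{k-1}k)$, and $((x,y'),1,\frac1k)$ for each $y'\ne y$ | $\frac{2(k-1)}k$ | $\frac{k-2}k$ |

The first row is the device used for complementary labels [10]. In both rows, a *function* $h$ has error $\kappa+I(h(x)=y)$. Define the score
$$s_y(h,x)=\mathrm{err}_{\Gamma(x,y)}(h)-\alpha\kappa-\beta\omega.$$
Figure 2 adjusts the weights of these samples by online gradient ascent [14]. Running an online optimizer on the examples is an idea from agnostic boosting [6, 12].

> 1. Set $b_{i,y}=1$ for each example $(x_i,C^i)$ and each label $y$.
> 2. **For** $t=1,\dots,T$:
>    - (a) Combine all the samples $\Gamma(x_i,y)$, scaling their weights by $b_{i,y}C^i_y/m$. Call the learner to obtain $h_t$.
>    - (b) Add $s_y(h_t,x_i)/\sqrt T$ to $b_{i,y}$ and clip the result to $[0,1]$.
> 3. Let $\bar s_y(x)=\frac1T\sum_ts_y(h_t,x)$. Return $H(y|x)\propto\bar s_y(x)^+$.

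**Figure 2: Method *IDSE (Iterated Data Space Expansion)***

**THEOREM 2.** *If the learner, of either kind, is $(\alpha,\beta)$-approximate for $h^*$ and $\sigma>0$, then IDSE satisfies*
$$\hat c(H)\le\frac\alpha\sigma\,\hat c(h^*)+\frac{ku}{\sigma\sqrt T}.$$

**Proof**

Put $\mu=\kappa\delta+\omega\beta=(1-\sigma)/k$, so that $0\le\mu<1/k$. If $h$ accepts $n$ labels at $x$, with $n=1$ for a function, then in either case
$$s_y(h,x)=h(x,y)+\frac{1-n}k-\mu.$$
It follows that $|s_y|\le1$ and $\sum_ys_y=\sigma$. In particular, the normalizer in step 3 is at least $\sigma$.

Let $b^t_{i,y}$ be the weights used in round $t$. Rearranging (1) gives
$$\frac1m\sum_{i,y}b^t_{i,y}C^i_y\,s_y(h_t,x_i)\le\frac\alpha m\sum_{i,y}b^t_{i,y}C^i_y\,I(h^*(x_i)=y)\le\alpha\hat c(h^*).\tag{4}$$

Fix $i,y$, and abbreviate the weights and scores as $b^t,s^t$. For any $b\in[0,1]$, clipping cannot increase the distance to $b$, so
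$$(b^{t+1}-b)^2\le(b^t-b)^2+\frac{2s^t(b^t-b)}{\sqrt T}+\frac1T.$$
Summing gives $\sum_t(b-b^t)s^t\le\sqrt T$. Taking the better of $b=0$ and $b=1$, we obtain
$$\bar s_y(x_i)^+\le\frac1T\sum_tb^ts^t+\frac1{\sqrt T}.$$
Multiply by $C^i_y/m$, sum over $i,y$, and apply (4):
$$\hat{\mathrm E}\sum_yC_y\,\bar s_y(x)^+\le\alpha\hat c(h^*)+\frac{ku}{\sqrt T}.$$
The left side is at least $\sigma\hat c(H)$. **Q.E.D.**

Both methods can be made deterministic. Predicting the $r$-quantile of $H(\cdot|x)$, with a single uniform $r\in[0,1]$ for all $x$, has average empirical cost $\hat c(H)$. Hence some $r$ does at least as well.

The stochastic outputs also generalize. If the learner's hypotheses lie in a fixed finite class $\mathcal G$, each output is a fixed function of $T$ members of $\mathcal G$. By Hoeffding's inequality and a union bound, its true and empirical costs differ by $O(\sqrt{T\log(2|\mathcal G|)/m})$ in expectation.

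## 4. WORST-CASE EVALUATION

We now compare the two methods with all other reductions.

**DEFINITION 2.** *Fix $k,T,\alpha,\beta$ and a kind of learner. A pair $(c,V)$ is unavoidable if, for every $\xi>0$, all sufficiently large $m$, and every $T$-round reduction on $X=\{1,\dots,m^2\}$, there are $D$, $h^*$ and a learner such that:*

1. *Every cost vector is a standard unit vector, so $u=1/k$.*
2. *$c(h^*)\le c+\xi$, and $c(h^*)=0$ if $c=0$.*
3. *The learner is $(\alpha,\beta+\xi)$-approximate for $h^*$, and its outputs lie in a fixed class $\mathcal G$ with $\log|\mathcal G|=O(m^{2/3}\log m)$.*
4. *The reduction's output has expected true cost at least $V-\xi$.*

By the third condition, Theorems 1 and 2 hold for the true cost on these instances up to $o(1)$. The lower bounds are thus not caused by overfitting. The costs in the first condition come from an ordinary cost matrix with zero diagonal, in which each class has one costly misclassification.

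**THEOREM 3.** *Consider relational learners with $\beta=0$ and $\alpha<(k-1)/(k-2)$. For every $T$ and every $0\le c\le1/(kR)$, the pair*
$$\Big(c,\ \ \lambda^T/k+(1-\lambda^T)Rc\Big)$$
*is unavoidable.*

As $\xi\to0$, this is exactly the bound of Theorem 1. Parallel calls, output codes and other aggregation rules therefore cannot improve on GBSE-L for any $T$. For larger $c$, the case $c=1/(kR)$ shows that uniform guessing is optimal.

**THEOREM 4.** *For either kind of learner and all $\alpha,\beta,T$, the pair $\big(\sigma^+/(k\alpha),\,1/k\big)$ is unavoidable.*

Thus the factor $\alpha/\sigma$ in Theorem 2 is optimal. If $\sigma\le0$, no reduction can guarantee to beat guessing even when $h^*$ has zero cost.

**THEOREM 5.** *Consider functional learners with $0<\sigma<1$. There is $a=a(k,\alpha,\beta)>0$ such that, for all sufficiently large $T$, some unavoidable pair satisfies*
$$V\ge\frac\alpha\sigma\,c+\frac a{\sqrt T}.$$

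The dependence on $T$ in Theorem 2 is therefore optimal for these learners. Geometric convergence to the optimal factor is impossible with them.

We first reduce all three theorems to constructions at a single point.

**DEFINITION 3.** *A scenario is a joint distribution of a costly label $z$, a benchmark label $y^*$, and answers $g_1,\dots,g_T$. An answer is a label in the functional case, and a bit $g_t(B)$ for each nonempty proper $B\subset Y$ in the relational case.*

*The scenario is valid if the following holds for every $t$, with probabilities conditional on $z,g_1,\dots,g_{t-1}$.*

- *Functional case: for each $y$, the numbers $p=\Pr(y^*=y)$ and $q=\Pr(g_t=y)$ satisfy $\alpha p-\delta-\beta\le q$.*
- *Relational case: for each $B$, the numbers $p=\Pr(y^*\in B)$ and $q=\Pr(g_t(B)=1)$ satisfy $\alpha p-\delta-\beta\le q\le\alpha p+\beta$.*

These inequalities say that (1) holds in conditional expectation on every single example. They are linear, so it suffices to check them after conditioning on additional variables.

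**LEMMA 1.** *If a valid scenario has $\Pr(y^*=z)=c$ and*
$$\sum_{g}\min_y\Pr\big(z=y,\ (g_1,\dots,g_T)=g\big)\ge V,\tag{5}$$
*then $(c,V)$ is unavoidable.*

**Proof of Lemma 1**

We use random hypotheses corrected on heavy points, following Freund [8]. Draw an independent copy of the scenario for every $x\in X$. Under $D$, let $x$ be uniform and $C_y=I(y=z(x))$. Set $h^*(x)=y^*(x)$.

Let $d=m^{2/3}$. For a call $Q$ in round $t$, let $W_x$ be its total weight at $x$. Call $x$ heavy if $W_x>|Q|/d$. There are fewer than $d$ heavy points. An *ideal learner* returns $g_t(x)$ at light points, and at each heavy point returns an answer minimizing the error of $Q$ there, breaking ties by a fixed rule.

Consider a run with this learner. Condition on the sample, the reduction's random bits, all the $z(x)$, and all the $g_s(x)$ with $s<t$. This determines every call $Q$ of round $t$. The contributions of the light points to
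$$\mathrm{err}_Q(h)-\alpha\,\mathrm{err}_Q(h^*)-\beta|Q|\tag{6}$$
are independent. By validity they have nonpositive means, and they lie in intervals of length $(1+\alpha)W_x$. Heavy points contribute at most zero, since $\alpha\ge1$.

We have $\sum_{x\text{ light}}W_x^2\le|Q|^2/d$. By Hoeffding's inequality, (6) exceeds $\xi|Q|$ with probability at most $\exp(-2\xi^2d/(1+\alpha)^2)$. The probability that this happens in any of the at most $Te^{\sqrt m}$ calls is $o(1)$.

The actual learner returns the ideal answer when (6) is at most $\xi|Q|$, and returns $h^*$ otherwise. It is always $(\alpha,\beta+\xi)$-approximate. Each output is $h^*$ or some $g_t$ changed at fewer than $d$ points, which gives the bound on $|\mathcal G|$. The actual and ideal runs agree with probability $1-o(1)$.

In the ideal run, the reduction's output is determined by the sample, its random bits, and the functions $g_1,\dots,g_T$. For $x$ outside the sample, the conditional law of $z(x)$ given these is its law given $g_1(x),\dots,g_T(x)$. By (5), the expected cost at such a point is at least $V$. The sample covers at most a $1/m$ fraction of $X$, so the actual run has expected cost at least $V-o(1)$.

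Finally, $c(h^*)\le c+\xi$ with probability $1-o(1)$, and $c(h^*)=0$ almost surely if $c=0$. Since costs are bounded, some realization of the scenarios satisfies all four conditions. **Q.E.D.**

**Proof of Theorem 3**

The learner will reveal the costly label at a random time, and $h^*$ will incur cost only where it is never revealed.

Let $v_t=\lambda^t/k+(1-\lambda^t)Rc$. This sequence is positive, nonincreasing and at least $c$, and it satisfies
$$v_0=\frac1k,\qquad v_t=\frac{\alpha\big((k-2)v_{t-1}+c\big)}{k-1}.\tag{7}$$
Choose $z$ uniformly. Independently, choose $\tau\in\{1,\dots,T,\infty\}$ with $\Pr(\tau>t)=kv_t$ for $0\le t\le T$. If $\tau=\infty$, set $y^*=z$ with probability $c/(kv_T)$. In all remaining cases, choose $y^*$ uniformly from $Y\setminus\{z\}$. Then $\Pr(y^*=z)=c$.

Fix $t$. Given $z$ and $\tau\ge t$, the label $y^*$ equals $z$ with probability $\pi=c/(kv_{t-1})$, and equals each other label with probability $\pi'=(1-\pi)/(k-1)$. The probability that $y^*\in B$ is then
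$$p_{\rm in}=\pi+(|B|-1)\pi'\ \text{ if }z\in B,\qquad p_{\rm out}=|B|\pi'\ \text{ if }z\notin B.$$
Let $f=\Pr(\tau=t\mid\tau\ge t)=1-v_t/v_{t-1}$. By (7),
$$1-f=\frac{\alpha(k-2+k\pi)}{k-1}=\alpha\big(1-(\pi'-\pi)\big),$$
and hence
$$f+\alpha p_{\rm in}=\alpha p_{\rm out}-\delta\le1.\tag{8}$$

Define $g_t$ as follows, using fresh randomness.

- If $t<\tau$, set $g_t(B)=1$ with probability $\alpha p_{\rm in}/(1-f)$, independently of $z$. This is a probability by (8).
- If $t=\tau$, set $g_t(B)=I(z\notin B)$.
- If $t>\tau$, set $g_t(B)=I(y'\in B)$ for a uniform $y'\ne z$.

To check validity, condition also on whether $\tau<t$. If so, $g_t(B)$ and $I(y^*\in B)$ have the same law, and $\alpha p-\delta\le p\le\alpha p$. If not, the earlier answers carry no information about $(z,\tau,y^*)$. Then $q=\alpha p_{\rm in}$ when $z\in B$, and $q=\alpha p_{\rm out}-\delta$ when $z\notin B$, by (8). Each is an endpoint of the permitted interval.

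Given $\tau=\infty$, the label $z$ is uniform and independent of all answers. The left side of (5) is therefore at least $\Pr(\tau=\infty)/k=v_T$, and Lemma 1 applies. **Q.E.D.**

**Proof of Theorem 4**

Choose $z$ uniformly. Let $y^*=z$ with probability $\pi=\sigma^+/(k\alpha)$, and give each other label probability $\pi'=(1-\pi)/(k-1)\ge\pi$. We construct valid answers that are independent across rounds and independent of $(z,y^*)$. Then (5) holds with $V=1/k$.

In the functional case, let $g_t$ be uniform. By (2),
$$\alpha\pi\le\alpha\pi'\le\frac{\alpha-\sigma/k}{k-1}=\frac1k+\delta+\beta,$$
which is validity.

In the relational case, let $p_z=\Pr(y^*\in B\mid z)$. These numbers differ by at most $\pi'-\pi$, and (2) gives
$$\alpha(\pi'-\pi)\le\frac{\alpha-\sigma}{k-1}=\delta+2\beta.$$
Set $g_t(B)=1$ with probability $q=\min\{1,\ \alpha\min_zp_z+\beta\}$. Then $\alpha p_z-\delta-\beta\le q\le\alpha p_z+\beta$ for every $z$. **Q.E.D.**

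**Proof of Theorem 5**

Let $\mu=(1-\sigma)/k=(k-2)\delta+(k-1)\beta$, which lies in $(0,1/k)$. Put $\theta=T^{-1/2}$, and define $r_0,r_1,r_2$ by
$$\frac{r_j}{1-r_j}=\frac{\mu}{1-\mu}\,e^{j\theta}.$$
Let $q^j$ give probability $r_j$ to label 1 and divide the remainder equally among the other labels. For large $T$ we have $\mu\le r_j\le1/k$, so every $q^j_y$ is at least $\mu$.

Put $Z=k+5/4$. Choose a hidden type $j=0,1,2$ with respective probabilities $2/Z$, $(k-1)/Z$ and $1/(4Z)$. For $j\ne1$ let $z=1$, and for $j=1$ choose $z$ uniformly from $\{2,\dots,k\}$.

Given $(j,z)$, draw the answers independently from $q^j$, and independently draw $y^*$ with
$$\Pr(y^*=z)=\frac{q^j_z-\mu}\alpha,\qquad \Pr(y^*=y)=\frac{q^j_y+\delta+\beta}\alpha\quad(y\ne z).$$
These probabilities sum to one. Conditioning on $j$ shows that the scenario is valid.

Let $P_j$ be the law of the answer sequence under type $j$. The function $\psi(s)=\ln(1+e^s\mu/(1-\mu))$ has $\psi''\le1/4$. For every sequence $g$,
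$$\frac{P_1(g)^2}{P_0(g)P_2(g)}=\exp\big(T[\psi(0)+\psi(2\theta)-2\psi(\theta)]\big)\le e^{1/4}<2.$$
Consequently
$$2P_0(g)+\tfrac14P_2(g)\ge\sqrt{2P_0(g)P_2(g)}\ge P_1(g).$$
The left side is $Z\Pr(z=1,g)$, and the right side is $Z\Pr(z=y,g)$ for each $y\ne1$. So (5) holds with $V=1/Z$.

On the other hand, $c=\Pr(y^*=z)$ satisfies
$$\alpha Zc=1-r_1-(k-1)\mu+\frac{r_2-\mu}4=\sigma-(r_1-\mu)+\frac{r_2-\mu}4.$$
Since $r_j-\mu=j\mu(1-\mu)\theta+O(\theta^2)$, we obtain
$$V-\frac\alpha\sigma\,c=\frac{\mu(1-\mu)}{2\sigma Z\sqrt T}+O(1/T).$$
Lemma 1 completes the proof. **Q.E.D.**

## 5. DISCUSSION

Relational hypotheses were introduced in [1] to accommodate negative weights. Our results show that this choice also increases the tolerable value of $\alpha-1$ by a factor of exactly $k$. With 26 classes and vanishing $\beta$, a finite cost factor requires $\alpha<25/24$ from a relational learner and $\alpha<625/624$ from a functional one. Approximation schemes transfer in both cases. For $\varepsilon\le1$, a cost factor of $1+\varepsilon$ is attainable precisely up to $\delta=\Theta(\varepsilon/k)$ and $\delta=\Theta(\varepsilon/k^2)$, respectively.

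The lower bounds apply to methods that rely only on (1). They do not constrain a relational learner that is promised to return a function, or one that competes with the Bayes classifier of each induced problem, as in [11, 4]. They are also worst-case statements about costs, and particular cost matrices may allow better factors.

We have not proved computational hardness for an explicit hypothesis class, but a simple example suggests that the obstacle extends beyond black-box methods. The four-label classifiers given by the signs of two linear functions are learnable from noiseless labels by linear programming. Give zero cost only to $(+,+)$ on positive examples, and only to the other three labels on negative examples. Learning with zero optimal cost then includes learning an intersection of two halfspaces. It would be interesting to find a class that exhibits the exact thresholds in (2) under a standard hardness assumption.
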